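\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\poly}{\mathsf{poly}}

\begin{document}

\title{Explicit Binary List-Decodable Codes\\ Below the Cubic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random binary code of dimension $k$ is list decodable at radius
$1/2-\eps$ once its length is of order $k/\eps^2$. Known explicit
codes have length at least cubic in $1/\eps$, unless a list may
contain a large fixed power of the number of codewords. For all
constants $\alpha,\delta>0$, we construct in deterministic time
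$\poly(k/\eps)$ a binary linear code of length
$O((k/\eps)^{2+\alpha})$ whose lists at radius $1/2-\eps$ have size at
most $2^{\delta k}\poly(1/\eps)$. The exponent $2$ of $1/\eps$ cannot
be lowered. This gives strong extractors with seed length
$(2+\alpha)\log(k/\eps)+O(1)$ for $k$-bit sources of any constant
entropy rate. The main tool is an interpolation argument showing that,
for suitable algebraic codes, every large list has a large sub-list on
which different encodings of the same message are nearly uncorrelated.
\end{abstract}

\section{Introduction}

Suppose that a $k$-bit message is encoded into $n$ bits, and that an
adversary flips up to a $1/2-\eps$ fraction of them. For small $\eps$
the message is no longer determined, and the aim of \emph{list
decoding} is to narrow the $N=2^k$ possibilities down to a short
list. A random code achieves this with $n=O(k/\eps^2)$ and lists of
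size $O(1/\eps^2)$, and so does a random linear code
\cite{GHSZ,CGV,Woo}.

Cheraghchi \cite{Che} showed that the explicit version of this problem
stands in the way of explicit compressed sensing. A sign matrix with
the restricted isometry property (RIP) of order $1/\eps^2$ defines a
code that is list decodable at radius $1/2-O(\eps)$. The two notions
are linked through the \emph{$L$-wise distance}, which is the least
average distance among $L$ codewords. In sparse recovery the order is
often a power of the number $N$ of columns. Then $1/\eps$ is much
larger than $k$, and the parameter that matters is the exponent of
$1/\eps$ in the block length.

Minimum distance arguments give the exponent $4$, and concatenation
gives $3$ \cite{GR08,GR11}. To our knowledge, the only explicit codes
that do better come from moment estimates \cite{Raz,XZ}. Their lists
have size $N^{1-c}$, where $c$ tends to zero as the exponent
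approaches $2$.

In this work we obtain the exponent $2+\alpha$ with lists of size
$N^{\delta}\poly(1/\eps)$, where $\alpha$ and $\delta$ are arbitrarily
small and unrelated constants. This does not fully solve the
construction problem posed in \cite{Che}, which asks for lists of size
$O(1/\eps^2)$ and for length linear in $k$. It does give an
essentially optimal dependence on the error for extraction from
sources of any constant entropy rate.

Section~\ref{sec:comb} reviews the known bounds and states the result.
Section~\ref{sec:twist} introduces the algebraic codes that serve as
building blocks. Section~\ref{sec:indep} proves the decorrelation
lemma, which is the main new ingredient. The code is constructed and
analyzed in Section~\ref{sec:code}, and Section~\ref{sec:ext} derives
the extractor. Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}

Logarithms are to base $2$. The encoding of $x\in\F_2^k$ is denoted by
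$c_x$, and its entry at position $g$ by $c_x(g)$. Our codes have
length $n=2^r$. Their positions are the elements of the field
$\F:=\F_{2^r}$, which we identify with $\F_2^r$ through a fixed basis.
The trace $\Tr(y):=\sum_{i<r}y^{2^i}$ maps $\F$ onto $\F_2$. For a
real vector, $\|\cdot\|_1$ and $\|\cdot\|$ are the unnormalized
$\ell_1$ and $\ell_2$ norms.

We use two standard facts about an irreducible affine variety $Z$ over
an algebraically closed field \cite{Hei}. First, $Z$ is the common
zero set of polynomials of degree at most $\deg Z$. Second, if a
polynomial $Q$ does not vanish identically on $Z$, then the
irreducible components of $Z\cap\{Q=0\}$ have dimension less than
$\dim Z$, and their degrees sum to at most $\deg Q\cdot\deg Z$
(B\'ezout's inequality).

\section{Combinatorics of List Decoding} \label{sec:comb}

\begin{defn}
A binary code is \emph{$(L,\rho)$-list decodable} if every Hamming
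ball of radius $\rho n$ contains the encodings of fewer than $L$
messages. The \emph{mean} of a nonempty set $T$ of messages is the
vector $\mu_T$ with entries $\mu_T(g):=\E_{x\in T}(-1)^{c_x(g)}$.
\end{defn}

\begin{prop} \label{prop:mean}
Suppose that every set of at least $L$ messages has a nonempty subset
$T$ with $\|\mu_T\|_1<2\eps n$. Then the code is $(L,1/2-\eps)$-list
decodable.
\end{prop}

\begin{proof}
If all encodings of $T$ lie within distance $(1/2-\eps)n$ of a word
$y$, then $\sum_g(-1)^{y(g)}\mu_T(g)\geq 2\eps n$.
\end{proof}

The norm $\|\mu_T\|$ is determined by $|T|$ and the average distance
within $T$. The Johnson bound for $L$-wise distance in \cite{Che} can
be read as the inequality $\|\mu_T\|_1\leq\sqrt n\,\|\mu_T\|$. For a
code on the Gilbert--Varshamov bound and large $T$, the minimum
distance gives $\|\mu_T\|^2=O(\sqrt{kn})$, and hence
$n=O(k/\eps^4)$. Explicit codes of rate $\Omega(\eps^4)$ appear in
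\cite{GHSZ}, and the codes of Ta-Shma \cite{TS} give rate
$\eps^{4+o(1)}$ by this argument.

Guruswami and Rudra lowered the exponent by concatenation. They
obtained rate $\Omega(\eps^3)$ for fixed $\eps$ \cite{GR08}, and
length $\tilde O(k^3/\eps^{3+\alpha})$ with construction time
$\poly(k/\eps)$ \cite{GR11}. Both constructions have polynomial list
size and efficient decoders. The cube arises because the outer code
must withstand the loss of all but an $\eps$ fraction of its symbols,
while each inner code has rate about $\eps^2$.

A different approach makes the coordinates almost $p$-wise independent
and bounds the $p$th moment of the correlation with the received word
\cite{Raz}. In this way Xun and Zuckerman \cite{XZ} obtain rate
$\Omega(\eps^{2+\alpha})$ with lists of size $N^{1-c(\alpha)}$. Even
with an optimal $p$-wise independent code, this calculation gives only
about $N^{2/e}$ at rate $\eps^e$. For $e<3$ that is more than
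$N^{2/3}$. Our result is the following.

\begin{thm} \label{thm:main}
For all $\alpha,\delta\in(0,1)$ there are a constant $C$ and a
deterministic algorithm with the following property. Given $k\geq1$
and $0<\eps<1/4$, it runs in time $(k/\eps)^{C}$ and outputs a
generator matrix of a binary linear code of dimension $k$ and length
\[
n\leq C\,(k/\eps)^{2+\alpha}
\]
that is $(2^{\delta k}\eps^{-C},\,1/2-\eps)$-list decodable. The
relative minimum distance of the code is at least $1/2-\sqrt\eps$.
\end{thm}

A ball with a random center contains on average a
$2^{-O(\eps^2n+1)}$ fraction of any code. Thus
$n=\Omega(k/\eps^2)$ is necessary even for lists of size $N^{0.99}$.
In the range $k=\eps^{-o(1)}$, which includes the sparse recovery
setting above, Theorem~\ref{thm:main} gives rate
$\eps^{2+\alpha+o(1)}$. When moreover $N=\poly(1/\eps)$, the lists
have size $\poly(1/\eps)$.

The proof starts from a simple observation. Suppose that
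$c_x=c'_x+c''_x$, where both summands come from codes on the
Gilbert--Varshamov bound. If $c'_x(g)$ and $c''_x(g)$ were independent
for random $x\in T$, then the means would multiply, and
\[
\|\mu_T\|_1\leq\|\mu'_T\|\,\|\mu''_T\|=O(\sqrt{kn}).
\]
This is the optimal bound. The two summands encode the same message,
so they are not independent. We will show that they become nearly
uncorrelated on a large sub-list, provided that the first depends on
few bits of the message on each of a few large sets of positions, and
the second has a description by few low-degree polynomials.

\section{From Frobenius Twists to Minimum Distance} \label{sec:twist}

Fix a constant $d\geq2$. For an integer $\ell\geq1$, set
\[
h:=2^\ell,\qquad r:=d\ell-1,\qquad n:=2^r=h^d/2 .
\]
Thus $g^{h^d}=g^2$ for every $g\in\F$.

\begin{defn}
Let $\cP_B$ be the space of polynomials in $\F[X_0,\dots,X_{d-1}]$ of
degree less than $B$ in each variable. For $P\in\cP_B$ and $g\in\F$,
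define
\[
\gamma(g):=(g,g^h,\dots,g^{h^{d-1}}),\qquad P[g]:=P(\gamma(g)).
\]
\end{defn}

Let $\sigma$ be the automorphism $y\mapsto y^h$ of the algebraic
closure $\overline\F$. It acts on the coordinates of points and on the
coefficients of polynomials. The map
\[
\Psi(X_0,\dots,X_{d-1}):=(X_1,\dots,X_{d-1},X_0^2)
\]
commutes with $\sigma$, its $d$th iterate squares every coordinate,
and
\begin{equation} \label{eqn:twist}
\sigma(\gamma(g))=\Psi(\gamma(g))\qquad(g\in\F).
\end{equation}

The next lemma says that the evaluation code $P\mapsto(P[g])_g$ has
almost full distance. It is a twisted Schwartz--Zippel bound of the
kind used for Suzuki groups, where $d=2$ \cite{BGT}; see also
\cite{Hru}. We include a proof.

\begin{lem} \label{lem:zeros}
For nonzero $P\in\cP_B$, at most $(2dB)^{2^{d}}$ elements $g\in\F$
satisfy $P[g]=0$.
\end{lem}

\begin{proof}
Let $Z\subseteq\overline\F{}^d$ be irreducible of dimension $e$, where
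$0<e<d$. We claim that $\Psi(Z)\not\subseteq\sigma Z$. Otherwise,
since $\Psi$ is a finite morphism, it maps $Z$ onto $\sigma Z$, say
with degree $m$. Applying $\sigma^i$ shows that it maps $\sigma^iZ$
onto $\sigma^{i+1}Z$ with the same degree. Hence $\Psi^d$ has degree
$m^d$ on $Z$. But $\Psi^d$ is the Frobenius map, whose degree on $Z$
is $[\overline\F(Z):\overline\F(Z)^2]=2^e$. No integer $m$ satisfies
$m^d=2^e$, which proves the claim.

Therefore some $Q$ of degree at most $\deg Z$ vanishes on $\sigma Z$
but not on all of $\Psi(Z)$. The polynomial $Q\circ\Psi$ has degree at
most $2\deg Z$ and does not vanish identically on $Z$. By
\eqref{eqn:twist}, it vanishes on $Z\cap\gamma(\F)$. B\'ezout's
inequality now shows that $Z\cap\gamma(\F)$ is covered by varieties of
dimension less than $e$ and total degree at most $2(\deg Z)^2$.

Start with the components of $\{P=0\}$, whose total degree is at most
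$dB$, and apply this step for $e=d-1,\dots,1$. Each round takes a
total degree $D$ to at most $2D^2$. At the end we are left with at
most $(2dB)^{2^d}$ points.
\end{proof}

We turn this code into a binary one by taking traces against suitable
multipliers. They are found by conditional expectations, as in the
construction of Porat and Rothschild \cite{PR}. This takes polynomial
time because $\cP_B$ has only $\poly(n)$ elements.

\begin{lem} \label{lem:mult}
Fix a constant $B$. Given at most $n$ nonempty subsets of $\F$, one
can find in deterministic time $\poly(n)$ elements $\beta_g\in\F$, for
$g\in\F$, such that
\begin{equation} \label{eqn:bias}
\Big|\sum_{g\in A}(-1)^{\Tr(\beta_gP[g])}\Big|=O_{B,d}\big(\sqrt{r|A|}\big)
\end{equation}
for each given set $A$ and each nonzero $P\in\cP_B$.
\end{lem}

\begin{proof}
Let $\Sigma_{A,P}$ be the part of the sum with $P[g]\neq0$. By
Lemma~\ref{lem:zeros}, it omits $O_{B,d}(1)$ terms. For independent
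uniform $\beta_g$ it is a sum of at most $|A|$ independent uniform
signs, so $\E\,\Sigma_{A,P}^{2r}\leq(2r|A|)^r$. Hence
\[
\Phi:=\sum_{A,P}\big(\Sigma_{A,P}^2/|A|\big)^r
\]
has expectation at most $n^{B^d+1}(2r)^r$. Fix the $\beta_g$ one at a
time without increasing the conditional expectation of $\Phi$, which
can be computed exactly from binomial distributions. In the end every
pair satisfies $\Sigma_{A,P}^2\leq2^{B^d+2}\,r|A|$.
\end{proof}

The reason for using these particular codes is the next proposition.
A polynomial in $\cP_B$ has $B^d$ coefficients, but its codeword can
be read locally from only $dB^{d-1}$ univariate polynomials of small
degree.

\begin{prop} \label{prop:local}
One can assign to each $P\in\cP_B$ a tuple $w_P$ of $dB^{d-1}$
polynomials in $\F[X]$, each of degree less than $2B$, so that the
following holds. For all $g,\beta\in\F$ there is a polynomial $R$ over
$\F$ of degree at most $h$ with
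\[
\Tr(\beta P[g])=R(w_P(g))\qquad\text{for all }P\in\cP_B .
\]
\end{prop}

\begin{proof}
For $0\leq a<d$, equation \eqref{eqn:twist} gives
$P[g]^{h^a}=P_a[g]$, where
\[
P_a:=(\sigma^aP)(X_a,\dots,X_{d-1},X_0^2,\dots,X_{a-1}^2).
\]
Expand $P_a$ in the variables $X_1,\dots,X_{d-1}$. The monomials come
from a fixed set of size $B^{d-1}$, and their coefficients are
polynomials in $X_0$ of degree less than $2B$. Let $w_P$ list these
coefficients for all $a$. Then $P[g]^{h^a}$ is a linear form in
$w_P(g)$ whose coefficients depend only on $g$ and $a$. Each term of
$\Tr(\beta P[g])$ is a constant multiple of $(P[g]^{h^a})^{2^j}$ for
some $a<d$ and $j<\ell$, and so has degree at most $h$ in $w_P(g)$.
\end{proof}

\section{From Interpolation to Independence} \label{sec:indep}

This section applies to any code with the property in
Proposition~\ref{prop:local}. Let $K:=\F(X)$, and let $\Lambda$ and
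$s$ be positive integers.

\begin{defn}
A \emph{description} with $V$ variables and height $\Lambda$ assigns
to each message $x\in\F_2^k$ a tuple $w_x$ of $V$ polynomials in
$\F[X]$ of degree at most $\Lambda$. A family of functions
$f_g\colon\F_2^k\to\F_2$, indexed by $g\in\F$, has \emph{degree $s$}
in $w$ if for every $g$ there is a polynomial $R_g$ over $\F$, of
degree at most $s$, with $f_g(x)=R_g(w_x(g))$ for all $x$.
\end{defn}

\begin{defn}
A nonempty set $T$ of messages is \emph{$M$-irreducible} for $w$ if,
for every $Q\in K[W_1,\dots,W_V]$, the equation $Q(w_x)=0$ holds
either for all $x\in T$ or for at most a $(\deg Q)/M$ fraction of
them.
\end{defn}

The cost of passing to an irreducible sub-list depends on the number
of variables, and not on the number of message bits.

\begin{lem} \label{lem:irred}
Let $w^{(1)},\dots,w^{(m)}$ be descriptions with $V_1,\dots,V_m$
variables, and let $M_1,\dots,M_m$ be positive integers. Every
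nonempty set $S$ of messages has a subset $T$ of size at least
$|S|/\prod_iM_i^{V_i}$ that is $M_i$-irreducible for $w^{(i)}$, for
every $i$.
\end{lem}

\begin{proof}
Give an irreducible variety $Z\subseteq\overline K{}^{V_i}$ the weight
$\omega_i(Z):=M_i^{\dim Z}\deg Z$. To a tuple $(Z_1,\dots,Z_m)$ of
such varieties associate the set
$T:=\{x\in S\colon w^{(i)}_x\in Z_i\text{ for all }i\}$. Choose the
tuple to maximize $|T|/\prod_i\omega_i(Z_i)$. A maximum exists since
$S$ is finite and the weights are positive integers. Comparison with
the tuple of full spaces gives the bound on $|T|$.

Suppose that $Q(w^{(i)}_x)\neq0$ for some $x\in T$. By B\'ezout's
inequality, the components $Z'$ of $Z_i\cap\{Q=0\}$ have total weight
at most $\omega_i(Z_i)(\deg Q)/M_i$. By maximality, at most
$|T|\,\omega_i(Z')/\omega_i(Z_i)$ elements $x\in T$ have
$w^{(i)}_x\in Z'$. Summing over the components proves the lemma.
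\end{proof}

On an irreducible list, almost all codewords have nearly the same
weight. The proof is an interpolation argument in the tradition of
\cite{Sud,PV}, with two changes. We interpolate modulo the polynomials
that vanish on the list, and we do so once for each of the two
symbols. The resulting upper bounds on the numbers of zeros and ones
nearly add up to the length, so both must be nearly tight. The
statement is similar in spirit to the equidistribution of points of
small height \cite{SUZ}, though we use nothing from that theory.

\begin{lem} \label{lem:conc}
Let $w$ have height $\Lambda$, let $T$ be $M$-irreducible for $w$, and
let $(f_g)$ have degree $s$ in $w$. For every $A\subseteq\F$ there is
an interval of length at most $10\Lambda s\sqrt{k|A|}$ that contains
$\sum_{g\in A}(-1)^{f_g(x)}$ for all but a $2ns/M$ fraction of the
$x\in T$.
\end{lem}

\begin{proof}
If $|A|\leq k$, take the interval $[-|A|,|A|]$. Otherwise, let
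$J:=\lceil\sqrt{k|A|}\rceil$, so that $k\leq J\leq n$.

For $D\geq0$, consider the matrix with a row for each $x\in T$, a
column for each monomial $u$ of degree at most $D$ in
$W_1,\dots,W_V$, and entries $u(w_x)\in\F[X]$. Let $\rho(D)$ be its
rank over $K$. We have $\rho(0)=1$ and $\rho(Js)\leq|T|\leq2^k$.
Hence there is a $D\in\{0,s,\dots,(J-1)s\}$ with
\begin{equation} \label{eqn:growth}
\rho(D+s)\leq2^{k/J}\rho(D)\leq(1+k/J)\,\rho(D).
\end{equation}
Put $\rho:=\rho(D)$, and choose monomials $u_1,\dots,u_\rho$ of degree
at most $D$ whose columns are linearly independent over $K$.

For $g\in A$ and $b\in\F_2$, let $\rho_{g,b}$ be the dimension over
$\F$ of the span of the functions
\[
x\mapsto u_i(w_x(g))\cdot\mathbf 1[f_g(x)=b],\qquad 1\leq i\leq\rho,
\]
on $T$. The indicator equals $R_g(w_x(g))$ or $1-R_g(w_x(g))$. So both
spans lie in the column space of the matrix for degree $D+s$,
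specialized at $X=g$. Specialization does not increase rank, and the
two spans are supported on disjoint subsets of $T$. Therefore
\begin{equation} \label{eqn:split}
\rho_{g,0}+\rho_{g,1}\leq\rho(D+s).
\end{equation}
Let $a_b:=\lfloor\sum_{g\in A}\rho_{g,b}/\rho\rfloor$. By
\eqref{eqn:growth} and \eqref{eqn:split},
\[
a_0+a_1\leq(1+k/J)\,|A|.
\]

For each $b$, we look for a polynomial $Q_b=\sum_iq_i(X)u_i(W)$, with
$q_i\in\F[X]$ of degree at most $a_b$, such that
\[
\textstyle\sum_iq_i(g)\,u_i(w_x(g))=0
\]
whenever $g\in A$, $x\in T$ and $f_g(x)=b$. There are $(a_b+1)\rho$
unknowns in $\F$, and position $g$ imposes $\rho_{g,b}$ independent
linear conditions. Thus a nonzero solution exists. By the choice of
the $u_i$, the polynomial $Q_b(w_x)\in\F[X]$ is nonzero for some
$x\in T$. By irreducibility, it is nonzero for all but a
$D/M\leq ns/M$ fraction of $T$.

Let $x$ be such that $Q_0(w_x)$ and $Q_1(w_x)$ are both nonzero, and
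let $N_b$ be the number of $g\in A$ with $f_g(x)=b$. Each such $g$ is
a root of $Q_b(w_x)$, which has degree at most $a_b+\Lambda D$. Since
$N_0+N_1=|A|$, we obtain
\[
|A|-a_1-\Lambda D\leq N_0\leq a_0+\Lambda D .
\]
This interval does not depend on $x$, and its length is at most
$k|A|/J+2\Lambda sJ\leq5\Lambda s\sqrt{k|A|}$. The sum in the
statement equals $2N_0-|A|$.
\end{proof}

When $M$ is large, the exceptional set is small enough for a union
bound over all codewords of a small code. This gives the independence
that we need.

\begin{lem} \label{lem:cov}
In the setting of Lemma~\ref{lem:conc}, let $z$ be any map from $T$ to
a set $Y$, and let $\chi\colon Y\times A\to\{-1,1\}$ be arbitrary. For
uniform $x\in T$, put
\[
v(g):=\big|\Cov\big(\chi(z(x),g),\,(-1)^{f_g(x)}\big)\big| .
\]
If $M\geq8n^2s|Y|$, then
\[
\textstyle\sum_{g\in A}v(g)^2\leq121\,\Lambda^2s^2k\,(1+\ln n).
\]
\end{lem}

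\begin{proof}
Let $A'\subseteq A$ be nonempty, and let $\tau_g\in\{-1,1\}$ be the
sign of the covariance at $g$. For $y\in Y$, define
\[
\psi_y(x):=\sum_{g\in A'}\tau_g\,\chi(y,g)\,(-1)^{f_g(x)} .
\]
Adding constants to the $f_g$ does not affect their degree, so
Lemma~\ref{lem:conc} provides an interval $I_y$ for each $\psi_y$.
Call $x$ typical if $\psi_y(x)\in I_y$ for all $y$. The probability
that $x$ is not typical is at most $2ns|Y|/M\leq1/(4n)$. For
independent uniform $x,x'\in T$, we have
\[
\sum_{g\in A'}v(g)=\E\big[\psi_{z(x)}(x)-\psi_{z(x)}(x')\big].
\]
The difference is at most $10\Lambda s\sqrt{k|A'|}$ when $x$ and $x'$
are both typical, and at most $2n$ always. Hence the expectation is at
most $11\Lambda s\sqrt{k|A'|}$.

Taking for $A'$ the positions of the $j$ largest values of $v$ shows
that the $j$th largest value is at most $11\Lambda s\sqrt{k/j}$. It
remains to square and sum over $j$.
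\end{proof}

\section{From Independence to List Decoding} \label{sec:code}

Lemma~\ref{lem:cov} requires one summand to take few values on the set
$A$. Such a summand can be constant on $A$ for the whole list, in
which case it is of no use there. We therefore use several summands,
on finer and finer partitions of the positions, so that each can make
up for the failures of the previous one. Their sizes grow rapidly, as
in block-source extraction \cite{NZ} and in the rank hierarchy of Li's
two-source extractor \cite{Li}.

From now on, all implied constants depend only on $\alpha$ and
$\delta$. Fix an even integer $d\geq6+12/\alpha$, and define constants
$B_1,\dots,B_d$ by
\begin{equation} \label{eqn:B}
B_1:=\lceil8/\delta\rceil,\qquad
B_{i+1}:=\lceil4d^3(B_i^d+4)/\delta\rceil .
\end{equation}
Let $\ell_0$ be a sufficiently large constant. With $h,r,n$ as in
Section~\ref{sec:twist}, take the least $\ell\geq\ell_0$ such that
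\begin{equation} \label{eqn:ell}
kh^3\leq\eps\sqrt n .
\end{equation}
Since $n=h^d/2$, we get $n=O((k/\eps)^{2d/(d-6)})$, and this exponent
is at most $2+\alpha$.

For $0\leq j\leq d/2$, a \emph{cell of depth $j$} is a subset of $\F$
obtained by fixing the first $j\ell$ bits. There are $h^j$ such cells.
A cell of depth $j<d/2$ splits into $h$ cells of depth $j+1$. Fix an
element $a_A$ in each cell $A$. Let $(\beta_g)$ be given by
Lemma~\ref{lem:mult}, applied with $B=2B_d$ to the family of all
cells.

\begin{defn} \label{def:code}
For $1\leq i\leq d$, let $t_i:=\lceil k/(rB_i^d)\rceil$. Pad the
message $x$ with zeros, and read it as the coefficients of polynomials
$P_{i,0},\dots,P_{i,t_i-1}\in\cP_{B_i}$. An \emph{$i$-cell} is a cell
of depth $\lceil i/2\rceil$. For each $i$-cell $A$, put
\[
z_{i,A}(x):=\sum_{u<t_i}a_A^u\,P_{i,u}\in\cP_{B_i}.
\]
Write $A_i(g)$ for the $i$-cell containing $g$. The encoding of $x$ is
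$c_x:=\sum_{i=1}^dc^{(i)}_x$, where
\[
c^{(i)}_x(g):=\Tr\big(\beta_g\,g^{B_i}\,z_{i,A_i(g)}(x)[g]\big).
\]
\end{defn}

The encoding is linear over $\F_2$, and its matrix is computable in
time $\poly(n)$. For each $i$, the map $x\mapsto(z_{i,A}(x))_A$ is an
interleaved Reed--Solomon encoding, so any $t_i$ of its symbols
determine $x$.

\begin{prop} \label{prop:dist}
For every $x\neq0$, the relative weight of $c_x$ is at least
$1/2-\sqrt\eps$. In particular, the code has dimension $k$.
\end{prop}

\begin{proof}
There are $\sqrt{2n}$ cells of depth $d/2$, each of size
$\sqrt{n/2}$. On such a cell, $c_x(g)=\Tr(\beta_gP[g])$ for the single
polynomial
\[
\textstyle P=\sum_iX_0^{B_i}z_{i,A_i(g)}(x)\in\cP_{2B_d}.
\]
Since $B_{i+1}\geq2B_i$, the summands have disjoint sets of monomials.
The last summand vanishes on fewer than $t_d\leq k$ cells, and hence
so does $P$. By \eqref{eqn:bias} and \eqref{eqn:ell},
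\[
\big|\E_g(-1)^{c_x(g)}\big|\leq k/\sqrt{2n}+O(\sqrt r\,n^{-1/4})
\leq2\sqrt\eps
\]
when $\ell_0$ is large enough.
\end{proof}

Write $\chi_i(x,g):=(-1)^{c^{(i)}_x(g)}$. For a set $T$ of messages
and uniform $x\in T$, define
\begin{align*}
b_i(g)&:=|\E\,\chi_i(x,g)|,\\
v_i(g)&:=\Big|\Cov\Big(\chi_i(x,g),\prod_{i'>i}\chi_{i'}(x,g)\Big)\Big| .
\end{align*}
Note that $v_d=0$. We first find a sub-list on which all the
covariances are small.

\begin{lem} \label{lem:sublist}
There is an $L\leq2^{\delta k}\eps^{-O(1)}$ such that every set of at
least $L$ messages has a subset $T$ with $|T|\geq n^{2t_1+1}$ and
\[
\|v_i\|^2=O\big(kr\,h^{\lceil i/2\rceil+2}\big)\qquad(1\leq i\leq d).
\]
\end{lem}

\begin{proof}
For $i<d$, let $w^{(i)}_x$ consist of the tuples given by
Proposition~\ref{prop:local} for all the polynomials $P_{i',u}$ with
$i'>i$. This description has height $2B_d$, and its number of
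variables is
\[
V_i=\sum_{i'>i}t_{i'}\,dB_{i'}^{d-1}\leq\frac{d^2k}{rB_{i+1}}+O(1).
\]
The bit $\sum_{i'>i}c^{(i')}_x(g)$ is a sum of terms
$\Tr(\beta P_{i',u}[g])$ in which $\beta$ does not depend on $x$. So
these bits form a family of degree $h$ in $w^{(i)}$. Put
\[
M_i:=n^{B_i^d+4},\qquad L:=n^{2t_1+1}\prod_{i<d}M_i^{V_i}.
\]
By \eqref{eqn:B},
\begin{align*}
\log L&\leq\frac{2k}{B_1^d}
+\sum_{i<d}\frac{d^2k\,(B_i^d+4)}{B_{i+1}}+O(r)\\
&\leq\delta k/2+O(\log(k/\eps)),
\end{align*}
which is at most $\delta k+O(\log(1/\eps))$.

Let $T$ be the subset given by Lemma~\ref{lem:irred}. It has at least
$n^{2t_1+1}$ elements. On an $i$-cell $A$, the sign $\chi_i(x,g)$
depends on $x$ only through $z_{i,A}(x)$, which takes at most
$n^{B_i^d}$ values. Since $M_i\geq8n^2h\cdot n^{B_i^d}$,
Lemma~\ref{lem:cov} gives $\sum_{g\in A}v_i(g)^2=O(krh^2)$. Now sum
over the $h^{\lceil i/2\rceil}$ cells.
\end{proof}

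Next we bound products of the means. This step uses only the distance
properties of the summands. Products of vectors are taken entrywise.

\begin{lem} \label{lem:chain}
Let $|T|\geq n^{2t_1+1}$ and $0\leq j\leq d/2$. For $1\leq m\leq j$,
let $i_m\in\{2m-1,2m\}$. Then
\[
\|b_{i_1}b_{i_2}\cdots b_{i_j}\|^2=O\big(kr\,n/h^{j-1}\big).
\]
\end{lem}

\begin{proof}
For $j=0$ the left side is $n$, so assume $j\geq1$. Given $i$ and an
$i$-cell $A$, let $p$ be the distribution of $z_{i,A}(x)$ for uniform
$x\in T$. Call a value $P$ \emph{heavy} if $p(P)\geq1/n$, and
\emph{light} otherwise. Let $\eta_{i,A}$ be the total probability of
the heavy values. For $g\in A$, put $\eta_i(g):=\eta_{i,A}$ and
\[
\lambda_i(g):=\Big|\sum_{P\text{ light}}p(P)\,
(-1)^{\Tr(\beta_gg^{B_i}P[g])}\Big| .
\]
Thus $b_i\leq\eta_i+\lambda_i$.

There are at most $n$ cells, each with at most $n$ heavy values, and
$t_i$ symbols determine the message. Hence at most $n^{2t_i}$ messages
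take heavy values on $t_i$ or more $i$-cells. These form at most a
$1/n$ fraction of $T$, so
\begin{equation} \label{eqn:heavy}
\textstyle\sum_A\eta_{i,A}\leq(t_i-1)+1\leq k .
\end{equation}
For the light part, expand the square. The diagonal terms contribute
at most $|A|/n\leq1$. To the other terms we apply \eqref{eqn:bias}
with the nonzero polynomial $X_0^{B_i}(P-P')$. This gives
\begin{equation} \label{eqn:light}
\textstyle\sum_{g\in A}\lambda_i(g)^2=O(\sqrt{rn}).
\end{equation}

Set $\eta_{i_0}:=1$. All entries of $b_i$ and $\eta_i$ lie in $[0,1]$,
so induction on $j$ shows that
\[
b_{i_1}\cdots b_{i_j}\leq\eta_{i_j}
+\sum_{m=1}^j\eta_{i_{m-1}}\lambda_{i_m}.
\]
By \eqref{eqn:heavy}, $\|\eta_{i_j}\|^2\leq kn/h^j$. The vector
$\eta_{i_{m-1}}$ is constant on each cell of depth $m-1$, and such a
cell consists of $h$ cells of depth $m$. So \eqref{eqn:heavy} and
\eqref{eqn:light} give
\[
\|\eta_{i_{m-1}}\lambda_{i_m}\|^2=O(kh\sqrt{rn}).
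\]
Since $h^j\leq\sqrt{2n}$, both bounds are $O(krn/h^{j-1})$. The
triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The length, running time, dimension and distance have been established
above. Given a set of at least $L$ messages, let $T$ be as in
Lemma~\ref{lem:sublist}. At every position,
\[
\Big|\E\prod_{i'\geq i}\chi_{i'}\Big|\leq
v_i+b_i\,\Big|\E\prod_{i'>i}\chi_{i'}\Big| .
\]
Applying this for $i=1,\dots,d$ gives
\begin{equation} \label{eqn:expand}
|\mu_T|\leq b_1\cdots b_d+\sum_{i=1}^dv_i\,b_1\cdots b_{i-1}.
\end{equation}

We bound the $\ell_1$ norm of each term by Cauchy--Schwarz. For the
first term, apply Lemma~\ref{lem:chain} with $j=d/2$, once to the odd
indices and once to the even ones:
\begin{align*}
\|b_1\cdots b_d\|_1&\leq\|b_1b_3\cdots b_{d-1}\|\,\|b_2b_4\cdots b_d\|\\
&=O(krh\sqrt n).
\end{align*}
For the term containing $v_i$, let $j:=\lceil i/2\rceil$ and keep only
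the $j-1$ factors $b_2,b_4,\dots,b_{2j-2}$. Lemmas~\ref{lem:sublist}
and~\ref{lem:chain} give
\[
\|v_i\,b_1\cdots b_{i-1}\|_1^2
=O\Big(krh^{j+2}\cdot\frac{krn}{h^{j-2}}\Big)=O(k^2r^2h^4n).
\]
By \eqref{eqn:expand}, $\|\mu_T\|_1=O(krh^2\sqrt n)$. The implied
constant does not depend on $\ell_0$, and $r<d\log h$. So for
sufficiently large $\ell_0$, condition \eqref{eqn:ell} yields
\[
\|\mu_T\|_1\leq kh^3\sqrt n\leq\eps n .
\]
The theorem now follows from Proposition~\ref{prop:mean}.
\end{proof}

\section{List Decoding and Extractors} \label{sec:ext}

A map $E\colon\F_2^k\times\F_2^r\to\F_2^m$ is a \emph{strong
extractor} for min-entropy $\kappa$ with error $\eps$ if the following
holds. Whenever a random $x$ takes no value with probability above
$2^{-\kappa}$, and $g$ is uniform and independent of $x$, the pair
$(g,E(x,g))$ is within statistical distance $\eps$ of uniform. The
seed length $r$ of a nontrivial extractor must be at least
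$\log(k-\kappa)+2\log(1/\eps)-O(1)$ \cite{RT}. The standard
translation between codes and extractors \cite{Tre,TZ} shows that our
codes come arbitrarily close to the coefficient $2$.

\begin{coro}
Fix $\alpha,\delta\in(0,1)$. For all $k,m\geq1$ and $0<\eps<1$, there
is a strong extractor with $m$ output bits and error $\eps$ for
min-entropy $\delta k+O(m+\log(1/\eps))$, with seed length
\[
(2+\alpha)\big(\log(k/\eps)+m\big)+O(1).
\]
It is linear for each seed and computable in time $\poly(2^mk/\eps)$.
\end{coro}

\begin{proof}
Construct the code with $\eps':=\eps2^{-m-2}$ in place of $\eps$, and
let $L$ be its list size. Definition~\ref{def:code} has the form
$c_x(g)=\Tr(F_x(g))$, where $F_x(g)\in\F$ is linear in $x$. Let
$E(x,g)$ be the first $m$ bits of $F_x(g)$; note that $m\leq r$ by
\eqref{eqn:ell}.

Every nonempty parity of the output bits equals $\Tr(\theta F_x(g))$
for some $\theta\neq0$. This is the same construction with multipliers
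$\theta\beta_g$, which also satisfy \eqref{eqn:bias}. Hence it is
$(L,1/2-\eps')$-list decodable.

Let $x$ have min-entropy at least $\log(L/\eps')$, and let $y(g)$ be
the more likely value of the parity at $g$. With probability at least
$1-\eps'$, the message $x$ is outside the list of $y$. Therefore
\[
\E_g\big|\E_x(-1)^{\Tr(\theta F_x(g))}\big|\leq3\eps' .
\]
The distance of a distribution on $\F_2^m$ from uniform is at most
half the sum of the absolute biases of its nonempty parities. So the
error is at most $\frac32\,2^m\eps'<\eps$.
\end{proof}

\section{Conclusion} \label{sec:concl}

Distance and concatenation arguments are not the limit of explicit
list decoding near radius $1/2$. Once lists of size $N^\delta$ are
allowed, the exponent of $1/\eps$ can be brought arbitrarily close to
that of random codes.

Several gaps remain between Theorem~\ref{thm:main} and the problems of
\cite{Che}. The largest is the list size, which comes mainly from the
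number of variables in Lemma~\ref{lem:irred}. The length is also about
quadratic in $k$, so the theorem gives no improvement for fixed $\eps$
and growing $k$, and we have no efficient decoder. A square-root bound
for the sums in \eqref{eqn:bias} with multipliers in closed form would
remove the only search from the construction. Finally, we control
$\|\mu_T\|_1$, whereas the $L$-wise distance and the RIP concern
$\|\mu_T\|$. It is natural to ask whether Lemma~\ref{lem:cov} can also
yield explicit codes with $L$-wise distance $1/2-n^{-1+\alpha}$ for
$L=N^\delta$ and $N$ a large power of $n$.

\end{document}
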